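# Learning Decision Lists with Optimal Sample Size in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Keywords:** Decision lists, proper learning, sample complexity, stable compression, fast matrix multiplication.

**Abstract.** Rivest (1987) proved that $k$-DL, the class of decision lists whose tests are conjunctions of at most $k$ out of $n$ variables or their negations, is polynomially learnable. This paper reduces both the number of examples and the running time, with a single algorithm whose output is again in $k$-DL. The algorithm uses $m=\lceil(10d+2\ln(2/\delta))/\epsilon\rceil$ examples, where $d=\sum_{i\le k}\binom ni$. This is optimal up to an absolute constant for all $n$ and $k$. For fixed $k$, its running time is $mn^{k-(3-\omega)\lfloor k/2\rfloor+o(1)}$ up to logarithmic factors, where $\omega$ is the exponent of matrix multiplication. The best earlier bound we know is $O(mn^k)$. For even $k$ and fixed accuracy and confidence, the time thus falls from $n^{2k}$ to $n^{1.686k}$, or to $n^{1.626k}$ with the recently announced bound $\omega\le 9/4$. We also show that deciding whether a sample has a consistent list is at least as hard as detecting a clique of size $2k$.

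## 1. Introduction

Once a class of concepts is known to be learnable in the model of Valiant (1984), one would like to know how many examples and how much time the task really takes. We study both questions for the class $k$-DL of Rivest (1987). Like him, we ask for a *proper* learner, one whose answer is itself a member of $k$-DL.

Rivest's learner is greedy. It repeatedly finds a term that is satisfied by examples of only one label, appends that term to the list, and discards those examples. Two gaps have remained in our understanding of this problem.

The first concerns examples. The known bounds for the greedy learner exceed the lower bound of Ehrenfeucht, Haussler, Kearns, and Valiant (1989) by a logarithmic factor. Hanneke (2016) showed how to remove such factors in general, but his learner returns a majority vote of many lists. For some classes no proper learner can remove them (Bousquet, Hanneke, Moran, & Zhivotovskiy, 2020).

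The second concerns time. There are about $n^k$ terms, and about $n^k$ examples are needed even for constant accuracy. Comparing every term with every example therefore takes $n^{2k}$ steps. Fast matrix multiplication can make all of these comparisons at once. The difficulty is that the greedy algorithm may need about $n^k$ successive passes, each depending on the one before, so we cannot afford even to look at every term once per pass.

This paper closes the first gap and narrows the second by a polynomial factor. We show that, when ties are broken in a fixed order, the entire run of the greedy algorithm is determined by at most $2d$ of its examples. This gives the optimal sample size. We then reproduce that same run while saving a factor of nearly $n^{(3-\omega)\lfloor k/2\rfloor}$ in time. Theorem 3 states the combined result. As far as we know, it gives the first optimal sample bound for proper learning of $k$-DL, and the first running time polynomially below $n^{2k}$ for distribution-free learning of the whole class, proper or not.

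## 2. Definitions

### 2.1 Terms and decision lists

Let $1\le k\le n$. An *assignment* is an element of $X_n=\{0,1\}^n$. A *term* is a conjunction of literals on distinct variables, and the empty term is written **true**. We write $C_k^n$ for the set of terms with at most $k$ literals, and put

$$N=|C_k^n|=\sum_{i=0}^k2^i\binom ni,\qquad d=\sum_{i=0}^k\binom ni .$$

For fixed $k$, both numbers are $\Theta(n^k)$.

An *item* is a pair $(t,v)$ with $t\in C_k^n$ and $v\in\{0,1\}$. A *decision list* is a sequence of items whose last term is **true**. Its value at $\mathbf x$ is the value of the first item whose term $\mathbf x$ satisfies. The functions defined by such lists form the class $k$-DL.

### 2.2 Examples, samples, and error

An *example* is an assignment together with a label in $\{0,1\}$. A *sample* is a sequence of examples, and a *subsample* is a subsequence. Repeated examples are treated as distinct objects. A function is *consistent* with a sample if it gives every example its label.

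A *random sample of $f$* consists of assignments drawn independently from an arbitrary distribution $P_n$ and labelled by $f$. The *error* of a hypothesis is the probability under $P_n$ that it differs from $f$. A learner must achieve error less than $\epsilon$ with probability at least $1-\delta$, where $0<\epsilon,\delta<1$.

### 2.3 The greedy algorithm

A *counterexample* to an item $(t,v)$ is an example that satisfies $t$ and has label $1-v$. For instance, $(110,0)$ is a counterexample to $(x_1\bar x_3,1)$.

The greedy algorithm maintains a set $R$ of *remaining* examples. An item is *admissible* if $R$ contains no counterexample to it. Since $R$ only shrinks, an admissible item stays admissible.

Order the $2N$ items lexicographically. We write $G$ for the following form of Rivest's algorithm, applied to a sample $S$.

1. Let $R=S$, and let $L$ be the empty list.
2. Take the first admissible item $(t,v)$ that is not yet in $L$. If there is none, answer "impossible" and stop.
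3. Append $(t,v)$ to $L$, and delete from $R$ every example that satisfies $t$.
4. If $t$ is **true**, output $L$ and stop. Otherwise go back to step 2.

One execution of steps 2–4 is a *pass*, and there are at most $2N$ passes. The order of the examples in $S$ affects neither the items chosen nor the pass in which a given example is deleted.

We recall why $G$ is correct. Any list it outputs is consistent with $S$, because each example is deleted by the first item whose term it satisfies, and that item is admissible at the time.

Now suppose that some list $L^*$ is consistent with $S$. We check that step 2 cannot fail. If $R$ is empty, then $(\mathbf{true},0)$ is available. Otherwise, consider the first item of $L^*$ whose term is satisfied by a member of $R$. It is admissible, since it determines the value of $L^*$ on every member of $R$ satisfying that term. It is not in $L$, since those members have not been deleted.

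### 2.4 Running time and matrix multiplication

We count operations on words of $O(\lg(mn))$ bits, where $m\ge2$ is the sample size and $\lg$ is the binary logarithm. In bounds on running time, but not on sample size, $k$ is regarded as a constant.

Let $\omega$ be the exponent of matrix multiplication in characteristic zero. It is the same over the rational and the complex numbers (see Bürgisser, Clausen, & Shokrollahi, 1997). Alman et al. (2025) proved $\omega<2.37134$, and a recent preprint (OpenAI, 2026) proves $\omega\le9/4$. Our proofs use only $2\le\omega<3$.

Fix any $w$ with $\omega<w<3$. Two $s\times s$ zero-one matrices can be multiplied over the integers in time $O(s^w)$. Indeed, a fixed rational bilinear algorithm, applied recursively with denominators cleared, produces only integers of $O(\lg s)$ bits. We set

$$\gamma=\lceil k/2\rceil+(w-2)\lfloor k/2\rfloor=k-(3-w)\lfloor k/2\rfloor. \tag{1}$$

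Thus $\gamma<k$ for every $k\ge2$, and $\gamma=(w-1)k/2$ when $k$ is even.

## 3. Relationship to earlier bounds

### 3.1 Sample size

The following known result is our benchmark.

**Theorem 1** (Ehrenfeucht et al., 1989) *If $\epsilon\le1/8$ and $\delta\le1/100$, every learner for $k$-DL, proper or not, needs $\Omega((d+\ln(1/\delta))/\epsilon)$ examples. The implied constant is absolute.*

**Proof:** Ehrenfeucht et al. prove this bound for any class that realizes all labellings of some set of $d\ge2$ points. Take the $d$ assignments with at most $k$ ones. Associate with each the conjunction of the variables that it sets to 1, and arrange these terms from longest to shortest. The first term that such an assignment satisfies is its own. Hence the $d$ labels can be chosen freely. ■

For fixed $k$, Rivest's counting argument and the bound of Blumer, Ehrenfeucht, Haussler, and Warmuth (1989) together show that

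$$O\!\left(\frac{d\,\min\{\lg n,\ \lg(1/\epsilon)\}+\lg(1/\delta)}{\epsilon}\right)$$

examples suffice for any consistent proper learner.

Hanneke's (2016) majority vote meets Theorem 1. So does a support vector machine on the monomials of degree at most $k$, by a theorem of Bousquet et al. (2020). Neither returns a decision list. Bousquet et al. also give a general proper learner, but their bound for it grows at least quadratically with the *dual Helly number*, the largest size of a minimal inconsistent sample. This number is unbounded already for 1-DL.[^1]

[^1]: Take a cycle of even length $n\ge4$, and label the indicator vectors of its edges alternately 0 and 1. No item is admissible for this sample. Once any edge is removed, the others can be deleted one at a time from an end of the path.

Our sample bound uses the *stable compression* theorem of the same authors, which we review in section 4. What is new is the proof that the greedy algorithm is such a scheme, of size $2d$. Helmbold, Sloan, and Warmuth (1990) earlier used spanning sets in a related way, to bound the expected error for nested differences of intersection-closed classes.

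### 3.2 Running time

If one keeps a count of the counterexamples to each item, $G$ runs in time $O(mn^k)$. We know of no earlier method for all of $k$-DL that improves on this by a polynomial factor. Work on attribute-efficient learning (e.g., Klivans & Servedio, 2006) saves examples when the target list is short. We place no restriction on its length.

Our implementation borrows three ideas from other settings.

- Splitting a $k$-tuple into parts in order to use matrix multiplication goes back to Nešetřil and Poljak (1985). Our split is the one that Eisenbrand and Grandoni (2004) use for dominating sets.
- Buffering matrix updates and applying them in batches comes from dynamic transitive closure (Demetrescu & Italiano, 2000; Sankowski, 2004).
- Keeping one witness in place of a counter is familiar from constraint propagation (Bessière, 1994). The fact that a random witness tends to survive many deletions is used in dynamic graph algorithms (e.g., Baswana, Gupta, & Sen, 2011).

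## 4. Proving optimal sample bounds

Let $A$ be a deterministic algorithm and $S$ a sample. A subsample $W$ is a *support* for $A$ on $S$ if

$$A(S')=A(S)\quad\text{whenever } W\subseteq S'\subseteq S .$$

Bousquet et al. (2020) showed that small supports give sample bounds with no extra logarithm. We include their argument, in the form that we need.

**Theorem 2** (Bousquet et al., 2020) *Let $\ell\ge1$ be an integer. Suppose that on every sample labelled by $f$, algorithm $A$ outputs a consistent hypothesis and has a support of size at most $\ell$. If*

$$m\ \ge\ 2\ell+\frac2\epsilon\left(\ell\ln4+\ln\frac1\delta\right), \tag{2}$$

*then on a random sample $S$ of $f$ of size $m$, the hypothesis $A(S)$ has error less than $\epsilon$ with probability at least $1-\delta$.*

**Proof:** Divide the $m$ positions into $2\ell$ blocks, each of size at least $\lfloor m/(2\ell)\rfloor$. For a set $I$ of $\ell$ blocks, let $h_I$ be the output of $A$ on the examples in those blocks. The other blocks hold at least $m/2-\ell$ examples, and these are independent of $h_I$. So the probability that $h_I$ has error at least $\epsilon$ and is nevertheless consistent with $S$ is at most $e^{-\epsilon(m/2-\ell)}$.

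A support of size at most $\ell$ lies within the blocks of some $I$. For that $I$ we have $h_I=A(S)$, which is consistent with $S$. There are at most $4^\ell$ choices of $I$, and (2) gives $4^\ell e^{-\epsilon(m/2-\ell)}\le\delta$. ■

## 5. $k$-DL is learnable from an optimal sample in subquadratic time

We can now state the main result.

**Theorem 3** *Let $f$ be any function in $k$-DL, and let $S$ be a random sample of $f$, under any distribution, of size*

$$m=\left\lceil\frac{10d+2\ln(2/\delta)}{\epsilon}\right\rceil .$$

*(a) For all $1\le k\le n$, the list $G(S)$ belongs to $k$-DL and is consistent with $S$. With probability at least $1-\delta/2$ its error is less than $\epsilon$.*

*(b) For fixed $k$, there is a deterministic algorithm that always computes $G(S)$, and that with probability at least $1-\delta/2$ over $S$ does so in time*

$$O\!\left(m\,n^{\gamma}\lg^2(m/\delta)\right).$$

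If we stop the algorithm when it exceeds this bound, and return any list in that event, we obtain a proper learner with confidence $1-\delta$ whose time bound holds in the worst case.

For fixed $\epsilon$ and $\delta$, the logarithms can be absorbed by decreasing $w$ slightly. The time is then

$$O\!\left(n^{(w+1)k/2}\right)\ \text{ for even }k,\qquad O\!\left(n^{(w+1)k/2+(3-w)/2}\right)\ \text{ for odd }k\ge3 .$$

The two bounds on $\omega$ quoted above give $O(n^{1.686k})$ and $O(n^{1.626k})$ for even $k$. For example, the second bound reduces the time for 2-DL from $n^4$ to about $n^{3.25}$, while the sample itself has order $n^3$ bits. For $k=1$ there is no polynomial factor to save, since $mn$ is already the number of bits in the sample.

The next subsection proves part (a), and the two after it prove part (b).

### 5.1 The greedy algorithm has small supports

The choices made by $G$ depend only on which terms are satisfied by remaining examples of each label. We show that one small subsample preserves this information in every pass simultaneously.

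**Theorem 4** *On every sample $S$ that is consistent with a function in $k$-DL, algorithm $G$ has a support of size at most $2d$.*

**Proof:** Associate with an assignment $\mathbf x$ the real vector $\phi(\mathbf x)=(t(\mathbf x))_{t\in C_k^n}$. Each term is a multilinear polynomial of degree at most $k$. Hence the matrix whose rows are the vectors $\phi(\mathbf x)$, for $\mathbf x\in X_n$, has rank at most $d$.

Let $S=R_1\supseteq R_2\supseteq\cdots\supseteq R_r$ be the remaining sets at the starts of the passes of $G$ on $S$. For each label $v$, scan the examples with that label from the last deleted to the first deleted, breaking ties arbitrarily. Keep an example if its vector lies outside the span of the vectors already kept for that label. Let $W$ consist of the examples kept for the two labels. Then $|W|\le2d$.

Fix a pass $j$ and a label $v$. The examples in $R_j$ with label $v$ form an initial segment of the scan for $v$. Their vectors therefore lie in the span of the vectors of the examples in $W\cap R_j$ with label $v$. If coordinate $t$ vanishes on all of the latter vectors, it vanishes on all of the former. Consequently,

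$$\text{an item has a counterexample in }R_j\iff\text{it has one in }W\cap R_j. \tag{3}$$

Now let $W\subseteq S'\subseteq S$. We claim that, at the start of pass $j$, the run on $S'$ has the same partial list as the run on $S$ and has remaining set $S'\cap R_j$. This is clear for $j=1$.

Suppose the claim holds for $j$. Since $W\cap R_j\subseteq S'\cap R_j\subseteq R_j$, statement (3) shows that the two runs have the same admissible items. They therefore choose the same item. Either both runs stop, or the claim holds for $j+1$. It follows that $G(S')=G(S)$. ■

Apply Theorem 2 with $\ell=2d$ and with $\delta/2$ in place of $\delta$. Since $4+4\ln4<10$, the value of $m$ in Theorem 3 satisfies (2). This proves part (a).

### 5.2 Examples satisfying a term can be found quickly

We next build a data structure that stores a sequence of at most $m$ assignments $\mathbf x_1,\mathbf x_2,\ldots$ and provides two operations:

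- $\mathrm{Delete}(i)$ removes the assignment at position $i$.
- $\mathrm{First}(t)$ returns the least undeleted position $i$ with $t(\mathbf x_i)=1$, or reports that there is none.

Let $P=|C^n_{\lfloor k/2\rfloor}|$ and $Q=|C^n_{\lceil k/2\rceil}|$, where $C_0^n=\{\mathbf{true}\}$. Write each $t\in C_k^n$ as a conjunction $t't''$, where $t'$ consists of the first $\lfloor k/2\rfloor$ literals of $t$, or all of them if there are fewer. For any collection $U$ of assignments,

$$\sum_{\mathbf x\in U}t(\mathbf x)=\sum_{\mathbf x\in U}t'(\mathbf x)\,t''(\mathbf x). \tag{4}$$

We call the array of these $N$ counts the *table* of $U$.

Let $B\ge1$ be an integer parameter. If $|U|\le B$, then (4) shows that the table can be read from the product of a $P\times B$ matrix and a $B\times Q$ matrix. Let $M\ge N+B$ bound the time needed to form these matrices, multiply them, and read off the table.

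**Theorem 5** *There is a deterministic data structure whose construction, followed by any sequence of deletions and $q$ calls to* First*, takes time*

$$O\big(\,((m/B+1)M+qB)\lg m\,\big). \tag{5}$$

*Each operation may depend on the earlier answers. For $B=P$, the time is $O((m+P+q)\,n^\gamma\lg m)$.*

**Proof:** Cut the sequence into at most $\lceil m/B\rceil$ consecutive segments of length at most $B$. Make these, in order, the leaves of a balanced binary tree.

Each node $u$ stores an array $T_u$ indexed by terms, and a buffer $D_u$ holding fewer than $B$ deleted positions. We maintain the following invariant: for every term $t$, the number of undeleted assignments below $u$ that satisfy $t$ is

$$T_u[t]-\sum_{i\in D_u}t(\mathbf x_i). \tag{6}$$

Initially the buffers are empty. The array at a leaf is the table of its segment, and the array at any other node is the sum of the arrays at its children. This construction takes time $O((m/B+1)M)$.

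To delete position $i$, mark it as deleted and add it to the buffer of every node on the path from its leaf to the root. Whenever a buffer $D_u$ reaches size $B$, *flush* it: compute the table of its assignments, subtract that table from $T_u$, and empty the buffer. These actions preserve the invariant.

A node with $m_u$ positions below it is flushed at most $m_u/B$ times, and $\sum_u m_u=O(m\lg m)$. Hence all flushes together cost $O((m/B)M\lg m)$. As $M\ge B$, this also covers the insertions into buffers.

To answer $\mathrm{First}(t)$, note that (6) can be evaluated at any node in time $O(B)$. If it is zero at the root, report that there is no such position. Otherwise descend the tree, moving to the left child when its count is positive and to the right child when it is not. Finish by scanning the undeleted positions of the leaf reached. The call takes time $O(B\lg m)$, and (5) follows.

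If $B=P$, the matrix product splits into $\lceil Q/P\rceil$ products of $P\times P$ matrices. We may thus take $M=O(QP^{w-1})$. By (1), both $M/B$ and $B$ are then $O(QP^{w-2})=O(n^\gamma)$. Substituting in (5) gives the last assertion. ■

### 5.3 The greedy algorithm needs few searches

Testing every item in every pass could require order $N^2$ calls to First. We instead give each inadmissible item a *witness*, namely its earliest remaining counterexample in the order of the sample. The item is then ignored until its witness is deleted.

Each example carries a list of the items for which it is the witness. Admissible items that have not been used wait in a priority queue, ordered lexicographically. We keep two copies of the structure of Theorem 5, with $B=P$. Each holds the examples of one label, in sample order.

To *examine* an item $(t,v)$ is to call $\mathrm{First}(t)$ on the structure for label $1-v$. If the call returns an example, that example becomes the witness. Otherwise the item enters the queue. The algorithm is as follows.

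1. Build the two structures, let $L$ be empty, and examine every item.
2. If the queue is empty, answer "impossible" and stop. Otherwise remove its first item $(t,v)$ and append that item to $L$. If $t$ is **true**, output $L$ and stop.
3. In the structure for label $v$, repeatedly call $\mathrm{First}(t)$ and delete the example returned, until there is none.
4. Examine every item whose witness was deleted in step 3, and go back to step 2.

An item could change its witness $m$ times, if its counterexamples happened to be deleted in sample order. But the order of deletion does not depend on the order of the sample, and so this is very unlikely when the sample is ordered at random.

**Theorem 6** *On every sample $S$ of size $m$, consistent or not, this algorithm gives the same answer as $G$. If the examples are presented in uniformly random order, then with probability at least $1-\delta$ its running time is*

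$$O\big(\,(m+n^k\lg(mn/\delta))\;n^\gamma\lg m\,\big).$$

**Proof:** Whenever step 2 is reached, the following statements hold:

- The list $L$ and the undeleted examples are those of $G$ at the start of the corresponding pass.
- Every inadmissible item has an undeleted witness.
- The queue contains exactly the admissible items that are not in $L$.

Step 1 establishes these statements. Given them, step 2 makes the same choice as $G$. The chosen item $(t,v)$ is admissible, so every remaining example that satisfies $t$ has label $v$, and step 3 deletes all such examples. An item can become admissible only by losing its witness, so step 4 restores the statements. This proves the first assertion.

We now count the calls to First. Step 3 makes at most $m+2N$ calls over the whole run. An item that has $Y$ different witnesses during the run is examined at most $Y+1$ times.

Fix an item, and let $e_1,\ldots,e_c$ be its counterexamples in $S$. Number them from the last deleted by $G$ to the first deleted, with any that are never deleted coming first. Break ties without reference to the order of presentation. By section 2.3, this numbering can be fixed before the random order is chosen.

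Witnesses are selected only between the deletions of one pass and those of the next. If $e_i$ remains at such a moment, then so do $e_1,\ldots,e_{i-1}$. Thus $e_i$ can become the witness only if it is presented before all of $e_1,\ldots,e_{i-1}$. Let $Z_i$ indicate this last event, so that $Y\le Z_1+\cdots+Z_c$.

Let $\rho_i$ be the rank of $e_i$ among $e_1,\ldots,e_i$ in the order of presentation. The $c!$ relative orders correspond bijectively to the sequences $(\rho_1,\ldots,\rho_c)$ with $1\le\rho_i\le i$. The $\rho_i$ are therefore independent and uniform. Hence the $Z_i$ are independent, with $\Pr[Z_i=1]=1/i$, and

$$\mathrm E\,[2^Y]\ \le\ \prod_{i=1}^c\left(1+\frac1i\right)=c+1\ \le\ m+1 .$$

Put $\lambda=\lg(2N(m+1)/\delta)$. Markov's inequality gives $\Pr[Y\ge\lambda]\le\delta/(2N)$. With probability at least $1-\delta$, then, each of the $2N$ items has fewer than $\lambda$ witnesses, and the total number of calls is $q=O(m+N\lambda)$.

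Maintaining the witness lists costs $O(m+q)$, and maintaining the queue costs $O(N\lg N)$. Since $P\le N=O(n^k)$ and $\lambda=O(\lg(mn/\delta))$, Theorem 5 gives the stated time. ■

Shuffling an arbitrary sample thus gives an identification algorithm that is always correct and is fast with high probability.

A random sample of $f$ needs no shuffling, because an independent random permutation leaves its distribution unchanged. Apply Theorem 6 with $\delta/2$ in place of $\delta$. For the sample size of Theorem 3 we have $n^k=O(m)$ and $n\le m$, so the time is $O(mn^\gamma\lg^2(m/\delta))$. This proves part (b), and with it Theorem 3.

### 5.4 Variations and extensions

*Other selection rules.* The proof of Theorem 4 needs only that each choice, including the decision to stop, be determined by the current list and the set of admissible items. A term is satisfied by no remaining example exactly when both of its items are admissible, so a rule may skip such terms. In particular, Rivest's original procedure has the optimal sample bound if it scans the terms in a fixed order and skips those that explain nothing.

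*Other tests.* We may replace $C_k^n$ in Theorem 3(a) by any finite family of Boolean tests that contains **true**. The number $d$ becomes the dimension of their linear span, over any field we choose. The proof is unchanged, and the number of tests does not enter the sample bound.

*Rectangular products.* Theorem 5 can also exploit rectangular matrix multiplication. Le Gall and Urrutia (2018) bound the exponent for an $s\times s^\beta$ by $s^\beta\times s$ product by $2.621644$ at $\beta=1.3$, and by $2.708400$ at $\beta=1.4$. By convexity the exponent is below $2.64$ at $\beta=1.32$. For even $k$, the choice $B=\lceil P^{1.32}\rceil$ then gives $M=O(B^2)$. We may therefore replace $\gamma$ by $0.66k$ without using the bound $\omega\le9/4$.

*Worst-case order.* Randomness is not needed merely to beat quadratic time. Let $k$ be even, let $m=O(N)$, and take $B=\lceil N^{1/(5-w)}\rceil$. Splitting the product into $B\times B$ blocks gives $M=O(NB^{w-2})$.

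Call an item $(t,v)$ *dormant* while the root array for label $1-v$ has an entry of at least $B$ at $t$. By (6), a dormant item is inadmissible, so we need not examine it. We scan the root array at the start and after each of its flushes, at cost $O(N)=O(M)$. Items that are not dormant at the start are examined in step 1, and those that wake later are first examined in the next step 4.

An item that is not dormant has fewer than $B$ remaining counterexamples, so it is examined at most $B$ times. Thus $q=O(NB)$ for every order of the sample. By (5), the worst-case time is $O(N^{(7-w)/(5-w)}\lg N)$, and this exponent is less than 2.

## 6. Identification is as hard as clique detection

One may ask whether matrix multiplication is needed in Theorem 6, and whether the time could be made nearly linear. The following reduction relates both questions to a much-studied graph problem.

**Theorem 7** *Fix $k\ge1$. Let $\mathcal H$ be a family of $k$-element subsets of $\{1,\ldots,n\}$, and let $\mathcal Y$ be any family of subsets. In time $O(n(|\mathcal H|+|\mathcal Y|))$ one can construct a sample of size $O(|\mathcal H|+|\mathcal Y|)$ on $2n+k$ variables with the following property. The sample is consistent with a function in $k$-DL if and only if no member of $\mathcal H$ is contained in a member of $\mathcal Y$.*

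**Proof:** The variables are $y_1,\ldots,y_n$, $z_1,\ldots,z_n$, and $a_1,\ldots,a_k$. We write an assignment as $(U,V,\mathbf a)$, where $U$ and $V$ are the sets of indices at which $y$ and $z$ equal 1. The *parity group* of $(U,V)$ consists of the $2^k$ assignments $(U,V,\mathbf a)$, each labelled by the parity of $\mathbf a$.

For each $Y\in\mathcal Y$, the sample contains the parity group of $(Y,Y)$. For each $E\in\mathcal H$, it contains:

- the assignments $(E,\emptyset,\mathbf a)$, for all $\mathbf a$, with label 1;
- the assignments $(\emptyset,E,\mathbf a)$, for all $\mathbf a$, with label 0;
- the parity groups of $(E\setminus\{i\},\emptyset)$ and $(\emptyset,E\setminus\{i\})$, for all $i\in E$.

Suppose there is no containment. Begin a list with the items $(\bigwedge_{i\in E}y_i,1)$ and $(\bigwedge_{i\in E}z_i,0)$ for all $E\in\mathcal H$. These correctly classify the examples outside the parity groups, and no example in a parity group satisfies any of their terms. Continue with the $2^k$ terms that specify $\mathbf a$, each paired with its parity, and end with $(\mathbf{true},0)$. This list is consistent with the sample.

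Suppose instead that $E\subseteq Y$, and let $S_0$ consist of the examples made from $E$ and from $Y$. We claim that any term $t$ of size at most $k$ that is satisfied in $S_0$ is satisfied there by examples of both labels. No list is then consistent with $S_0$, since its first item whose term is satisfied in $S_0$ makes a mistake.

If $t$ mentions all of $a_1,\ldots,a_k$, it mentions nothing else. It is then satisfied by both $(E,\emptyset,\mathbf a)$ and $(\emptyset,E,\mathbf a)$ for some $\mathbf a$, and the claim holds.

Otherwise $t$ omits some $a_j$. It now suffices to find a member of a parity group in $S_0$ that satisfies $t$, because flipping $a_j$ gives a member with the other label. The only cases to consider are that $t$ is satisfied by some $(E,\emptyset,\mathbf a)$ or by some $(\emptyset,E,\mathbf a)$. They are symmetric, so we treat the first.

If $t$ does not mention $y_i$ for some $i\in E$, then $(E\setminus\{i\},\emptyset,\mathbf a)$ satisfies $t$. If it mentions all $k$ of these variables, then $t=\bigwedge_{i\in E}y_i$, and $(Y,Y,\mathbf a)$ satisfies $t$. This proves the claim. ■

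**Corollary 1** *Let $c\ge k+1$. If consistency with $k$-DL can be decided in time $O(n^c)$ for samples of size $O(n^k)$, then a clique of size $2k$ in an $n$-vertex graph can be detected in time $O(n^c)$.*

**Proof:** Let $\mathcal H$ consist of the $k$-cliques of the graph, and let $\mathcal Y$ contain the set of common neighbors of each $k$-clique. Both families can be listed in time $O(n^{k+1})$. A containment exists exactly when the graph has a clique of size $2k$. ■

For $k\ge2$, any identification algorithm with exponent below $2k$ thus beats exhaustive search for cliques by a polynomial factor. The only methods we know for doing so are algebraic.

When $k$ is a multiple of six, an exponent below $2\omega k/3$ would also improve on the clique bound of Nešetřil and Poljak (1985). With $9/4$ in place of $\omega$, that exponent is $1.5k$, while ours approaches $1.625k$. The corollary concerns exact identification. It is not a lower bound for learning with constant error.

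## 7. Open problems

Our results leave three natural questions.

**Problem 1:** *What is the best exponent for identifying $k$-DL?* The bounds above leave a gap between $2\omega k/3$ and $(\omega+1)k/2$. We also do not know whether the latter exponent can be reached deterministically for every order of the sample.

**Problem 2:** *Can $k$-DL be learned to constant error in time $n^{k+o(k)}$?* A learner may misclassify some of its examples, so Corollary 1 does not stand directly in the way.

**Problem 3:** *Is the sample size still optimal if each pass chooses the admissible item that explains the most examples?* Rivest suggested this rule as a way to obtain shorter lists. It depends on counts, which our supports do not preserve.

## 8. Conclusions

The class $k$-DL can be learned properly from $O((d+\ln(1/\delta))/\epsilon)$ examples, which matches the lower bound for all learners. For fixed $k\ge2$, this can be done polynomially faster than comparing every term with every example.

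Both improvements rest on one property of the greedy algorithm with a fixed order of items: its run depends only on which items have counterexamples. A basis of at most $2d$ examples therefore reproduces the run, which gives the sample bound. The run is also unaffected by the order of the examples, so each item needs only logarithmically many witnesses. This is few enough for batched matrix multiplication to give the time bound.
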